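# Resets Alone Can Double the Latent Dimension of a Hybrid System

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Liu and Sreenath represent any $n$-dimensional hybrid system with a smooth transversal guard and an invertible reset by a continuous vector field in $\mathbb R^m$, provided $m>2n$. When the state space is already a domain in $\mathbb R^n$, one might expect a few extra coordinates to suffice. We prove that the factor two cannot be lowered even then. For infinitely many $n$, we construct a system that drifts at unit speed across a shell in $\mathbb R^n$, resets once per unit time, and needs $(2-o(1))n$ latent dimensions. For all large $n$, the construction gives $(3/2-o(1))n$. The bounds hold for arbitrary continuous encoders and decoders of any kind, with a positive error margin.

## 1. Introduction

A hybrid system alternates between a smooth flow and instantaneous resets. Identifying each guard state with its reset produces the *hybrifold*, on which executions are continuous (Simić et al., 2005). Teng et al. (2025; 2026) learn hybrid systems by embedding this space in $\mathbb R^m$ and fitting a latent ODE. Their existence theorem takes $m>2n$.

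For abstract state spaces, the factor two is needed for a reason unrelated to resets. Cutting $\mathbb{RP}^n$, $n=2^j$, along a small sphere gives a system that needs $2n$ dimensions, but its state space already needs $2n-1$. In a learning problem, the state is usually given by $n$ coordinates, and extra dimensions only pay for the gluing. The Klein bottle benchmark of Teng et al. (2026) needs two. This leaves a question: ***how many dimensions can the reset itself cost?***

**Contribution:** We show that it can cost $n-o(n)$, with one mode, one connected guard, no corners and no grazing. Hence no theorem of the form "$m\ge cn+C$ suffices" holds with $c<2$, even for Euclidean state spaces. The proof rests on an unstable nilpotence statement (Lemma 5), which turns a homology class that is spherical to third order into a spherical class, at a negligible relative cost in dimension.

## 2. Related Work

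The hybrifold of a transversal system with invertible reset has a smooth structure in which the vector field is smooth (Burden et al., 2015, Theorem 3). Whitney's strong theorem therefore gives $m=2n$, the dimension used by Teng et al. (2025). Teng et al. (2026) show that a generic construction works for $m>2n$. We know of no published lower bound for Euclidean hybrid systems in which $m-n$ grows with $n$.

A factor two also occurs in the upper bound for zero-padded Neural ODEs (Zhang et al., 2020). There the input embedding is fixed, and the topological issue is isotopy. An obstruction to isotopy does not bound our latent dimension, because the encoder may embed the guard afresh. For example, suppose the return map is an involution exchanging two hypersurfaces. However differently they are embedded, the hybrifold is a product with a circle and lies in $\mathbb R^{n+1}$.

Several ideas in the proof are borrowed. Iterating a power operation in the orthogonal group to produce high Stiefel–Whitney classes comes from Mahowald (1977). The filtration of extended squares is a version for spaces of the one in Bruner et al. (1986, Chapter IV). Killing powers of a map follows Nishida (1973) and the vanishing-line arguments of Hopkins and Smith (1998). The passage from bordism to diffeomorphism is due to Kreck (1999).

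## 3. Preliminary

### 3.1. Hybrid Systems

**Definition 1 (Euclidean Hybrid System).** A Euclidean hybrid system $\mathcal H=(M,S,V,r)$ consists of:

- a compact domain $M\subset\mathbb R^n$ with smooth boundary;
- a union $S$ of components of $\partial M$;
- a diffeomorphism $r:S\to\partial M\setminus S$;
- a smooth vector field $V$ pointing strictly outward on $S$ and strictly inward on $r(S)$.

These systems satisfy Assumptions 1–3 of Teng et al. (2026). The hybrifold $M_{\mathcal H}=M/(x\sim r(x))$ is a closed smooth $n$-manifold, on which we fix a Riemannian metric. The requirements on an encoder $f:M\to\mathbb R^m$ are

$$f(x)=f(r(x))\quad\text{for }x\in S,\tag{C-1}$$

$$Df(x)V(x)=Df(r(x))V(r(x))\quad\text{for }x\in S,\tag{C-2}$$

$$f\text{ induces an embedding of }M_{\mathcal H}.\tag{C-3}$$

### 3.2. Characteristic Classes

All homology and cohomology has coefficients in $\mathbb F_2$. We write $w_i$ for Stiefel–Whitney classes and $\bar w=w^{-1}$ for the dual classes. The following Borsuk–Ulam argument is classical (compare Conner and Floyd, 1964).

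**Lemma 1 (Collisions).** Let $N$ be a closed Riemannian $n$-manifold with $\bar w_k(N)\neq0$, and let $m<n+k$. For every $\delta>0$ below the injectivity radius, every continuous $f:N\to\mathbb R^m$ identifies two points at distance $\delta$.

*Proof.* Otherwise $v\mapsto f(\exp(\delta v/2))-f(\exp(-\delta v/2))$ is odd and nowhere zero on the unit tangent bundle. It is a nonvanishing section of $m$ copies of the tautological line bundle $L$ on the projectivized tangent bundle, so $w_1(L)^m=0$. But the fibre integral of $w_1(L)^{n-1+k}$ is $\bar w_k(N)\ne0$. ∎

## 4. Problem Formulation

Let $e(n)$ be the least $m$ such that every Euclidean hybrid system of dimension $n$ has a smooth encoder into $\mathbb R^m$ satisfying (C-1)–(C-3). The results in Section 2 give $e(n)\le2n$.

**Problem 1.** Is $e(n)\le cn+C$ for some constants $c<2$ and $C$?

## 5. Main Result

Let $\Gamma\subset\mathbb R^n$ be a closed connected hypersurface with unit normal $\nu$. Scale it so that $(x,s)\mapsto x+s\nu(x)$ embeds $\Gamma\times[0,1]$. A diffeomorphism $\rho$ of $\Gamma$ defines the *shell system*

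$$M=\Gamma\times[0,1]\subset\mathbb R^n,\qquad V=\nu,\qquad S=\Gamma\times\{1\},\qquad r(x,1)=(\rho(x),0).$$

Its hybrifold is the mapping torus of $\rho$.

**Theorem 1 (Latent Dimension Forced by a Reset).** For every $\varepsilon>0$ there is $j_0$ with the following property. If $j\ge j_0$ and $n\ge(1+\varepsilon)2^j$, there are a shell system in $\mathbb R^n$ and $\delta_0>0$ such that, whenever

$$m<n+(1-\varepsilon)2^j,$$

every continuous $f:M\to\mathbb R^m$ satisfying (C-1) identifies two states at hybrifold distance $\delta$, for each $\delta\in(0,\delta_0]$.

*Proof.* Appendix B gives the details; here is the plan. By Lemma 1, we need a mapping torus with $\bar w_k\neq0$ for $k$ close to $2^j$.

We start from the family of reflections parametrized by a projective space. It carries the required characteristic class, and Steenrod squares do not obstruct moving that class onto a hypersurface of slightly larger dimension. Higher obstructions may remain.

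We then repeat an operation that doubles the degree of the class and, up to a constant, the dimension. The order to which the obstructions vanish eventually grows in proportion to the dimension. A vanishing line and the Freudenthal theorem then remove them.

The outcome is a hypersurface with two bordant framings that differ by the characteristic class. Surgery turns the bordism into the reset. ∎

The answer to Problem 1 is therefore negative.

**Corollary 1 (Optimality of the Factor Two).**

$$\limsup_{n\to\infty}\frac{e(n)}n=2,\qquad \liminf_{n\to\infty}\frac{e(n)}n\ge\frac32 .$$

*Proof.* For the first claim, take $n=\lceil(1+\varepsilon)2^j\rceil$ and use $e(n)\le 2n$. For the second, take the largest admissible $j$, so that $2^j>n/(2+2\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 1.** The theorem does not use (C-2), and it excludes even locally injective encoders. It persists under small $C^1$ perturbations of $V$ and $r$, which do not change the hybrifold up to diffeomorphism.

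## 6. Consequence for Latent Neural ODEs

Training enforces (C-1) only approximately. The obstruction survives this.

**Corollary 2 (Error Floor).** Take the system and $m$ of Theorem 1. Let $f:M\to\mathbb R^m$ be continuous with $\sup_S|f-f\circ r|\le\eta$, and let $g:f(M)\to M_{\mathcal H}$ be $\Lambda$-Lipschitz. Then

$$\sup_{x\in M}\operatorname{dist}\big(g(f(x)),[x]\big)\ge\delta_0/2-\Lambda\eta .$$

If $\eta=0$, the bound $\delta_0/2$ holds for every decoder $g$.

*Proof.* The map $f(x,s)+s\big(f(r(x,1))-f(x,1)\big)$ satisfies (C-1) and is within $\eta$ of $f$. So two states at distance $\delta_0$ have codes within $2\eta$. Apply the triangle inequality. ∎

## 7. Discussions and Limitations

**Powers of two:** The term $2^j$ is the most that Stiefel–Whitney classes can give. For a Euclidean system, $TM_{\mathcal H}$ is a trivial bundle clutched along $S$, so it is pulled back from a suspension. Products of its positive-degree classes vanish, and $\bar w=w$.

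Let $2^J\le n<2^{J+1}$. Then $w_{2^J}$ equals the Wu class $v_{2^J}$, which vanishes since $2^J>n/2$. Hence $w_{2^J+i}=Sq^iw_{2^J}=0$ for $0\le i<2^J$. We have not determined whether $\liminf e(n)/n<2$.

**Size of the examples:** The construction is asymptotic, and we have not estimated $j_0$. It limits general embedding theorems and does not predict the latent dimension of a particular robot.

## 8. Conclusions

Knowing that a hybrid system evolves in $\mathbb R^n$ does not improve the leading constant in its latent dimension bound. One smooth reset on one connected guard can require almost $n$ further coordinates.

## A. Topological Tools

A *complex* is a pointed CW complex with finitely many cells in each dimension. Its homology is reduced. We write $\mathbb S^d$ for the sphere, $\mathbb B^d=[0,1]\wedge\mathbb S^{d-1}$ for the disc, and $K_q=K(\mathbb F_2,q)$, with fundamental class $\iota_q$.

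A *ghost* is a map that is zero in homology. A stable map has Adams filtration at least $s$ if it is a composite of $s$ stable ghosts. A homology class is *spherical* if it lies in the unstable Hurewicz image.

### A.1. Extended Squares

Put

$$\Pi X=\mathbb S^\infty_+\wedge_{\mathbb Z/2}(X\wedge X),\qquad \Phi X=\Sigma\Pi X .$$

The cellular chains of $\Pi X$ are $W\otimes_{\mathbb Z/2}C_*(X)^{\otimes2}$, where $W$ is the standard free resolution, with generators $e_i$. Omitting tensor signs,

$$\partial(e_i\,x\,y)=e_{i-1}(xy+yx)+e_i\,\partial(xy),\qquad e_{-1}=0.$$

The functor $\Pi$ and this description extend to CW spectra (Bruner et al., 1986, Chapter I).

For $z\in H_d(X)$, let $\Phi z\in H_{2d+2}(\Phi X)$ be the suspension of $[e_1zz]$. This operation is natural and additive. It doubles $d+2$, so it preserves the condition $d\equiv2\pmod4$.

### A.2. The Orthogonal Group

Let $O$ be the infinite orthogonal group, and let $a_i\in H^i(O_+)$ be the cohomology suspension of $w_{i+1}$. The bundle on $\mathbb S^1\times Y$ clutched by $\Xi:Y\to O$ has $w_{i+1}=t\times\Xi^*a_i$, where $t$ generates $H^1(\mathbb S^1)$. Whitney sum gives a map $\Pi(O_+)\to O_+$, and $Q_1u$ denotes the image of $[e_1uu]$. We use four standard facts.

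**(O1)** The ring $H_*(O_+)$ is commutative, and every element of its augmentation ideal has square zero. Indeed, $H_*(SO_+)$ is an exterior algebra (Hatcher, 2002, §3.D).

**(O2)** The $a_i$ are primitive, and Wu's formula gives $Sq^la_i=\binom il a_{i+l}$. The map $\ell\mapsto R_\ell$, sending a line to the reflection that negates it, pulls $a_i$ back to $x^i\in H^i(\mathbb{RP}^\infty_+)$. This is because the clutched bundle has $w=(1+x+t)/(1+x)$.

**(O3)** For $i\ge1$, $\langle a_{2i+1},Q_1u\rangle=\langle a_i,u\rangle$. Indeed, the homology suspension sends $Q_1u$ to the square of the suspension of $u$ (Cohen et al., 1976, Part I), and the Whitney formula applies.

**(O4)** The maps $(v,g)\mapsto(gv,g)$ on $\mathbb S^N\wedge O(N)_+$ define a stable self-map $\theta$ of $O_+$. It is the identity in homology, by uniqueness of the mod 2 Thom class. It equals $(J\wedge1)\circ\mathrm{diag}$, where $J:\Sigma^\infty O_+\to\mathbb S^0$ is an $E_\infty$ ring map (May, 1977). Thus $\theta$ commutes with $\Pi(O_+)\to O_+$.

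### A.3. Vanishing Lines

Let $\mathcal A$ be the Steenrod algebra. For each $h$, Mitchell (1985) constructs a nontrivial finite 2-torsion complex whose cohomology is free over the subalgebra $\mathcal A(h)$. For a finite $\mathcal A$-module $N$ that is free over $\mathcal A(h)$, Anderson and Davis (1973) prove

$$\operatorname{Ext}_{\mathcal A}^{s,t}(N,\mathbb F_2)=0\quad\text{for }s\ge\delta_h(t-s)+C_N,$$

where $\delta_h\to0$ as $h\to\infty$.

**Lemma 2 (Killing high filtration).** For every $\delta>0$ there are a finite complex $F$, a map $v:\mathbb S^e\to F$ that is nonzero in homology with $4\mid e$, and a constant $C$, with the following property. If $g:A\to X$ is a stable map of complexes, $\dim A\le p$, and $g$ has Adams filtration at least $\delta p+C$, then $g\wedge1_F$ is stably null.

*Proof.* Choose $\delta_h\le\delta$. Let $F$ be a suitable suspension of Mitchell's complex, and let $v$ represent a bottom homology class. With $*$ denoting Spanier–Whitehead duality, $g\wedge1_F$ lies in $\pi_0(A^*\wedge X\wedge F^*\wedge F)$.

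The cohomology of $F^*\wedge F$ is $\mathcal A(h)$-free. That of $A^*\wedge X$ is filtered by trivial modules in degrees at least $-p$. So the Adams $E_2$-term vanishes in stem $0$ for $s\ge\delta p+C$. The homotopy groups are finite 2-groups, so the spectral sequence converges. ∎

### A.4. Surgery

A *$Y$-structure* on a manifold is a map to $Y$ together with a stable normal framing.

**Theorem 2 (Kreck, 1999, Proposition 4 and Theorem 2).** Let $Y$ be a connected complex and $t\ge3$.

1. A closed $2t$-dimensional $Y$-manifold is $Y$-bordant, through surgeries on spheres of dimension less than $t$, to one whose map to $Y$ is $t$-connected.
2. Suppose two closed $2t$-dimensional $Y$-manifolds have $t$-connected maps to $Y$ and are $Y$-bordant. After connected sum with standardly framed copies of $\mathbb S^t\times\mathbb S^t$, they are diffeomorphic by a map that respects the $Y$-structures up to homotopy over the $(t-1)$-skeleton.

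For the second part, Kreck's theorem is applied to the Moore–Postnikov factorization $Y\to B\to BO$ of the constant map, with $Y\to B$ $t$-connected. Lifts from $B$ to $Y$ are unique up to homotopy over a $(t-1)$-skeleton.

## B. Proof of Theorem 1

Sections B.1 and B.2 give a criterion for a homology class to become spherical. Section B.3 applies it to the orthogonal group. Section B.4 constructs the guard and the reset.

### B.1. Doubling a Filtered Complex

A *filtered complex* assigns an integer *level* to each cell other than the base point. The cells of level at least $s$, together with the base point, must form a subcomplex $X_s$. We call it *tight* if:

- $X_1\to X$ is a ghost;
- for every $s$, a class in $H_*(X_s)$ that vanishes in $X$ already vanishes in $X_{s-1}$.

In a tight complex, $X_{s+1}\to X_s$ is a ghost for all $s\ge0$. Conversely, mapping cylinders turn any finite chain of ghosts into a tight complex with $X_0=X$.

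Give the cell $e_ixy$ of $\Pi X$ the level $\operatorname{level}(x)+\operatorname{level}(y)-i$. Use the same levels on $\Phi X$.

**Lemma 3 (Tightness).** If $X$ is tight, so are $\Pi X$ and $\Phi X$. The image of $H_*((\Pi X)_0)$ in $H_*(\Pi X)$ is spanned by classes $e_0xx'$ with $x,x'$ in the image of $H_*(X_0)$. The same holds for CW spectra that are bounded below and of finite type.

*Proof.* A filtered chain complex of finite type over a field splits into single generators and pairs $u\mapsto\partial u$. Call $\operatorname{level}(\partial u)-\operatorname{level}(u)$ the gap of a pair. Tightness says that all single generators have level at most $0$ and all gaps are $0$ or $1$.

Write $C_*(X)=\bigoplus C_\alpha$ in this way. The chains of $\Pi X$ split into two kinds of summand.

*Summands $W\otimes C_\alpha\otimes C_\beta$, with $\alpha<\beta$.* Nonequivariantly, $W$ is the sum of $e_0$ and pairs of gap $1$. A tensor product containing a pair has a contraction that lowers levels by at most $1$. The remaining terms are single generators $e_0xx'$.

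*Summands $W\otimes_{\mathbb Z/2}C_\alpha^{\otimes2}$.* A single generator $x$ gives single generators $e_ixx$, of level $2\operatorname{level}(x)-i$. A pair of gap $0$ gives a complex whose associated graded is acyclic. A pair of gap $1$ gives an acyclic complex whose differential raises levels by exactly $1$.

So all gaps are at most $1$ and all single generators have level at most $0$. Those of level $0$ are the $e_0xx'$ with $x,x'$ of level $0$. ∎

**Definition 2 (Order).** Let $X$ be tight and $\tau\ge2$. A class $z\in H_d(X)$ has *order $\tau$* if some map $h:(\mathbb B^d,\mathbb S^{d-1})\to(X,X_\tau)$ represents the image of $z$ in $H_d(X,X_1)$.

The map $H_*(X)\to H_*(X/X_1)$ is injective, and it sends such a class to a spherical one. So a class of order $2$ is annihilated by all Steenrod operations of positive degree.

**Lemma 4 (Doubling the order).** Let $d\ge6$ and $d\equiv2\pmod4$. If $z\in H_d(X)$ has order $\tau$, then $\Phi z$ has order $2\tau-2$.

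*Proof.* The subcomplex

$$E=\mathbb S^2_+\wedge_{\mathbb Z/2}(\mathbb S^{d-1}\wedge\mathbb S^{d-1})\subset\Pi\mathbb S^{d-1}$$

is the Thom space of $(d-1)(1\oplus L)$ over $\mathbb{RP}^2$. Since $4L$ is trivial, this bundle is stably equivalent to $L$, and also to $-3L$. Its rank exceeds $2$, so it is the normal bundle of $\mathbb{RP}^2\subset\mathbb R^{2d}$. The collapse map $\kappa:\mathbb S^{2d}\to E$ has odd degree on the top cell.

The diagonal of $[0,1]$ gives a map $[0,1]\wedge\Pi\mathbb S^{d-1}\to\Pi\mathbb B^d$. This extends $\kappa$ to

$$\bar\kappa:(\mathbb B^{2d+1},\mathbb S^{2d})\to(\Pi\mathbb B^d,E).$$

Take $h$ cellular and put $h'=\Pi h\circ\bar\kappa$. Its boundary lies in $(\Pi X)_{2\tau-2}$.

Let $c$ be the cellular chain of $h$, and let $y=\partial c$. We have $\partial(e_1cc+e_2cy)=e_2yy$. The same identity holds in the contractible space $\Pi\mathbb B^d$, where a relative class is determined by its boundary. Hence $h'$ is represented by $e_1cc+e_2cy$.

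Choose the cycle representing $z$ so that $c=z+u$ with $u\in C_d(X_1)$. Then $\partial u=y$, and

$$e_1cc+e_2cy=e_1zz+\partial(e_2zu)+e_1uu+e_2uy .$$

The last two terms have levels at least $1$ and $\tau-1\ge1$. So $h'$ represents $[e_1zz]$ modulo $(\Pi X)_1$. Suspend once. ∎

Collapsing the boundary of $\mathbb B^d$ turns $\bar\kappa$ into a map

$$\kappa':\mathbb S^{2d+1}\xrightarrow{\ \Sigma\kappa\ }\mathbb S^1\wedge\Pi\mathbb S^{d-1}\longrightarrow\Pi\mathbb S^d\tag{1}$$

with Hurewicz image $[e_1\iota\iota]$, where $\iota$ is the fundamental class. We use it in Section B.3.

### B.2. From Order Three to a Sphere

Order $2$ is fixed by $\tau\mapsto2\tau-2$, whereas order $3$ grows.

**Lemma 5 (Unstable nilpotence).** Let $z\in H_d(X)$ have order $3$, with $d$ as in Lemma 4. There are a finite complex $F$ and a nonzero spherical class $v\in H_e(F)$, with $4\mid e$, such that $\Phi^bz\otimes v$ is spherical in $\Phi^bX\wedge F$ for all large $b$.

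*Proof.* Fix $N$ with $2^N\ge2(d+2)$. Take $F,v,C$ from Lemma 2 with $\delta=1/(2N(d+2))$. Put

$$X'=\Phi^bX,\qquad p=2^b(d+2)-2+e,\qquad l=\lfloor2^b/N\rfloor,\qquad c=2^b-2 .$$

For large $b$, we have $l\ge\delta(p+N)+C$ and $2^Nc\ge p$. By Lemma 4, $\Phi^bz$ has order $2^b+2$.

Set $A_i=X'_{1+il}\wedge F$ for $0\le i\le N$. Apart from the base point, every cell of $X'$ has dimension at least $2^b-1$. Thus $A_0$ is $c$-connected. Each inclusion $X'_{1+(i+1)l}\to X'_{1+il}$ is a composite of $l$ ghosts. By Lemma 2, $A_{i+1}\to A_i$ is stably null on the $(p+N)$-skeleton.

We claim that the inclusion $A_i^{(p+N-i)}\to A_0$ factors up to homotopy through a $2^ic$-connected space $G_i$. Take $G_0=A_0$. For the induction step, cellular approximation shows that

$$A_{i+1}^{(p+N-i-1)}\to A_i^{(p+N-i)}$$

is stably null. Its composite into $G_i$ therefore lifts to the homotopy fibre $G_{i+1}$ of $G_i\to\Omega^\infty\Sigma^\infty G_i$. By the Freudenthal theorem, this fibre is $2^{i+1}c$-connected. This proves the claim.

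It follows that $A_N\to A_0$ is zero on $\pi_{p-1}$. Let $h$ be a disc exhibiting the order of $\Phi^bz$. The boundary of $h\wedge v$ lies in $A_N$, so it can be capped off in $A_0$. The resulting sphere agrees with $\Phi^bz\otimes v$ in $H_p(X'\wedge F,A_0)$. Since $A_0\to X'\wedge F$ is a ghost, they also agree in $H_p(X'\wedge F)$. ∎

### B.3. An Invariant Sphere

Put $T_q=O_+\wedge K_q$, with $\theta$ acting on the first factor. A map $g$ into $T_q$ is *invariant* if $\theta g=g$ stably. A class $w\in H_d(T_q)$ is *$k$-detected* if

$$k=d-q+1\ge2\qquad\text{and}\qquad\langle a_{k-1}\times\iota_q,w\rangle=1 .$$

We use two operations.

*Doubling.* Let $\mu:\Phi T_q\to T_{2q+1}$ be the composite

$$\Sigma\Pi(O_+\wedge K_q)\to\Pi(O_+)\wedge\Sigma\Pi K_q\to O_+\wedge K_{2q+1},$$

which uses the bottom cohomology class of $\Sigma\Pi K_q$. It turns $g:X\to T_q$ into $\mu\circ\Phi g$. By (O4), $\theta\mu=\mu\circ\Phi\theta$, so invariance is preserved.

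Suppose $u\in H_{d-q}(O_+)$ is the coefficient of the bottom class of $K_q$ in $w$. By additivity and the Cartan formula, the corresponding coefficient in $\mu_*\Phi w$ is $Q_1u$. By (O3), a $k$-detected class becomes $2k$-detected. Splitting $u$ between the two components of $O$ also shows that $Q_1u$ is supported on $SO$.

*Absorbing a complex.* Given $0\ne v\in H_e(F)$, choose a map $F\to K_e$ that is nonzero on $v$. It induces $T_q\wedge F\to T_{q+e}$. This map commutes with $\theta$, and it sends $w\otimes v$ to a $k$-detected class if $w$ is $k$-detected.

Fix $a\ge4$, and put $k_0=2^a-1$ and $d_0=2^a+2$.

**Lemma 6 (Initial class).** There are a finite-type tight complex $Z\simeq\Sigma^3\mathbb{RP}^{k_0}$, a class $z\in H_{d_0}(Z)$ of order $2$, and an invariant map $\beta:Z\to T_4$ such that:

- $\beta_*z$ is $k_0$-detected;
- $\operatorname{im}\beta_*\subset U\otimes H_*(K_4)$, where $U$ is a finite-dimensional subspace of the augmentation ideal of $H_*(O_+)$.

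*Proof.* **The class.** Let $A=\Sigma^2\mathbb{RP}^{k_0}$, with top class $z'$. Let $\eta:A\to G=\prod_iK(H_i(A),i)$ be the tautological map, which is injective in homology. Let $\zeta:\mathbb S^{d_0-1}\to G$ correspond to $z'$.

Cup products vanish in $A$. Positive Steenrod squares into its top degree also vanish, since $\binom{2^a-1-i}{i}$ is even for $i>0$. The fundamental classes generate $H^*(G)$ under these operations, so $\zeta_*[\mathbb S^{d_0-1}]=\eta_*z'$.

Make $\eta$ and $\zeta$ inclusions. With $C$ denoting the cone, put

$$Z_2=\mathbb S^{d_0-1},\qquad Z_1=G\cup CA,\qquad Z_0=Z=Z_1\cup CG\simeq\Sigma A .$$

The inclusion $Z_2\to Z_1$ is a ghost by the equality just proved. The inclusion $Z_1\to Z$ is a ghost because $\eta_*$ is injective.

Let $z$ be the suspension of $z'$. Its image in $H_{d_0}(Z,Z_1)=H_{d_0-1}(G)$ is $\eta_*z'$, which is represented by the cone on $\zeta$. So $z$ has order $2$.

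**The map.** Regard $\mathbb{RP}^{k_0}$ as the Thom space of $L\to\mathbb{RP}^{k_0-1}$, with points $(\ell,w)$, $w\in\ell$. Let $x:\mathbb{RP}^{k_0}\to K_1$ be the Thom class. Define maps into $T_1$ by

$$\beta_1(\ell,w)=R_\ell\wedge x(\ell,w),\qquad\beta_0(\ell,w)=I\wedge x(\ell,w).$$

Clearly $\beta_0$ is invariant. After $k_0$ suspensions, $\theta\beta_1$ is $\beta_1$ precomposed with the Thom map of the automorphism $(1,-1,1)$ of

$$\mathbb R^{k_0}\oplus L=L^\perp\oplus L\oplus L .$$

A rotation in $L\oplus L$ deforms this automorphism to $(1,1,-1)$. The latter replaces $x(\ell,w)$ by $x(\ell,-w)$. Both maps represent the Thom class, so they are based homotopic. Thus $\beta_1$ is invariant.

Let $\beta$ be $\Sigma^3\beta_1-\Sigma^3\beta_0$ followed by $\Sigma^3T_1\to T_4$. It is invariant, and $\beta_*z$ is $k_0$-detected by (O2). The maps $\beta_1$ and $\beta_0$ agree after the augmentation $O_+\to\mathbb S^0$. Since $H_*(Z)$ is finite-dimensional, this gives $U$. ∎

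**Lemma 7 (Invariant sphere).** For all large $j$ there is an invariant map $\alpha:\mathbb S^p\to T_q$ whose Hurewicz image is $k$-detected, with $p\equiv2\pmod 4$ and

$$k=(1-2^{-a})2^j,\qquad(1+4\cdot2^{-a})2^j\le p+2\le(1+5\cdot2^{-a})2^j .\tag{2}$$

*Proof.* **Step 1: reaching order three.** Double $\beta$ a total of $b$ times, where $2^b>\dim U$. We obtain a tight complex $X=\Phi^bZ$, a class $\Phi^bz$ of order $2$, and a map $g:X\to T_q$. Here and below, $q$ changes with each operation.

By Lemma 3 and induction, $g_*H_*(X_0)\subset U^{2^b}\otimes H_*(K_q)$, where $U^{2^b}$ is the span of $2^b$-fold products. This span is zero by (O1). So $g|_{X_0}$ is a ghost.

Filter the mapping cylinder $X'\simeq T_q$ of $g$ by $X'_0=X'$ and $X'_s=X_{s-1}$ for $s\ge1$. This filtration is tight. The disc exhibiting order $2$ for $\Phi^bz$ now exhibits order $3$ for $g_*\Phi^bz$.

**Step 2: obtaining a sphere.** Apply Lemma 5 to $X'$. Compose with the doubling maps and absorb $F$. If $B_1$ is the total number of doublings so far, this gives a $2^{B_1}k_0$-detected sphere

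$$\alpha_1:\mathbb S^d\to T_q,\qquad d+2=2^{B_1}(2^a+4)+e .$$

Take $B_1$ large enough that $e\le2^{B_1-1}$.

By naturality, the Hurewicz image of $\alpha_1$ is $g'_*w$. Here $w=\Phi^{B_1}z\otimes v$, and $g':\Phi^{B_1}Z\wedge F\to T_q$ is the invariant map obtained from $\beta$ by the same operations.

**Step 3: the failure of invariance has filtration two.** Let $\psi=\theta-1$, a stable ghost, and put $\gamma=\psi\alpha_1$. A stable ghost $\phi:A\to T_q$ has an extension class

$$[\phi]\in\operatorname{Ext}^{1,1}_{\mathcal A}(H^*T_q,H^*A).$$

This class is natural in $A$, and it vanishes exactly when $\phi$ has Adams filtration at least $2$.

The class $\Phi^{B_1}z$ has order $2$ and $v$ is spherical. So evaluation on $w$ is $\mathcal A$-linear. Since $\alpha_1^*=w\circ g'^*$, we get $[\gamma]=w_*[\psi g']=0$. Thus $\gamma$ has filtration at least $2$.

**Step 4: removing it.** For a stable or unstable map $\phi:\mathbb S^d\to T_q$, use (1) to define

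$$\Psi\phi=\mu\circ\Sigma(\Pi\phi\circ\kappa'):\mathbb S^{2d+2}\to T_{2q+1}.$$

This operation acts on Hurewicz images by doubling, and it commutes with $\theta$. It has two further properties.

- It is additive. The second map in (1) is natural in the factor $\mathbb S^1$. It therefore carries the pinch map of $\mathbb S^1$ to that of $\mathbb S^d$, with no cross term.
- It sends Adams filtration $s$ to filtration at least $2s-1$. Write $\phi$ as a chain of $s$ ghosts, giving a tight spectrum in which $\mathbb S^d$ has level $s$. A cellular approximation of $\kappa'$ uses only $e_0$ and $e_1$. So $\Pi\phi\circ\kappa'$ factors through level $2s-1$, and Lemma 3 applies.

Hence $\psi\Psi^b\alpha_1=\Psi^b\gamma$ has filtration at least $2^b+1$, and its source has dimension less than $2^b(d+2)$. Take $F',v',e'$ from Lemma 2 with $\delta=1/(2(d+2))$. For large $b$, $\Psi^b\gamma\wedge v'$ is stably null. Absorbing $F'$ in $\Psi^b\alpha_1\wedge v'$ therefore gives an invariant sphere $\alpha$.

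Put $j=a+B_1+b$, so that $k=2^{j-a}k_0$. Then

$$p+2=2^{j-a}(2^a+4)+2^be+e' .$$

For all large $b$, each of the last two terms is at most $2^{j-a-1}$. This gives (2). ∎

### B.4. The Guard and the Reset

**Lemma 8 (Geometric realization).** For $p,k$ as in Lemma 7, there is a closed connected $p$-manifold $P$ with an embedding $P\times\mathbb B^2\subset\mathbb R^{p+2}$ and a diffeomorphism $\rho$ whose mapping torus $P_\rho$ has $\bar w_k\neq0$.

*Proof.* Write $p=2t$. Since $q=p-k+1$ and $a\ge4$, (2) gives

$$q\le2^{j-1}\le t-1,\qquad 2^{j-1}\le k<2^j .\tag{3}$$

**A hypersurface with two bordant framings.** Let $Y=SO\times K_q$. Suspend $\alpha$, apply a homotopy section $\Sigma K_q\to\Sigma(K_{q+})$, and project from $O_+$ to $SO_+$. Both maps commute with $\theta$. We obtain a map $\mathbb S^{p+1}\to\Sigma(Y_+)$ whose stable class is fixed by $\theta$. It still evaluates to $1$ on $a_{k-1}\times\iota_q$, because the relevant coefficient is supported on $SO$.

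Transversality gives a closed cooriented hypersurface $P_0\subset\mathbb S^{p+1}$ and a map $(\Xi,y):P_0\to Y$ with

$$\langle\Xi^*a_{k-1}\smile y,[P_0]\rangle=1 .\tag{4}$$

Under the Pontryagin–Thom correspondence, $\theta$ twists the normal framing by $\Xi$. So the hypersurface framing and its twist by $\Xi$ are $Y$-bordant.

**The diffeomorphism.** Use Theorem 2(1) to make the map to $Y$ $t$-connected. The resulting manifold still has two $Y$-bordant structures, related by the twist. Apply Theorem 2(2) to them. The numbers of copies of $\mathbb S^t\times\mathbb S^t$ on the two sides agree, by the Euler characteristic. We may take $\Xi=I$ where the sums are formed, so twisting commutes with these sums.

We obtain a connected $Y$-manifold $P$ satisfying (4), and a diffeomorphism $\rho$ of $P$. Over the $(t-1)$-skeleton, $\rho$ preserves the map to $Y$ and changes the framing by $\Xi$.

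Let $\Xi_\rho:P\to O$ be the matrix of $D\rho$ in the stable tangent framing. It agrees up to homotopy with $\Xi^{\pm1}$ on that skeleton. By (3) and (O2),

$$\rho^*y=y,\qquad \Xi_\rho^*a_{2^{j-1}-1}=\Xi^*a_{2^{j-1}-1}.$$

Applying $Sq^{k-2^{j-1}}$ to the second equality gives $\Xi_\rho^*a_{k-1}=\Xi^*a_{k-1}$. The binomial coefficient in (O2) is odd, since its upper entry is $2^{j-1}-1$.

**The characteristic class.** Stably, $TP_\rho$ is the trivial bundle on $P\times[0,1]$ clutched by $\Xi_\rho$. It is thus pulled back from $\Sigma(P_+)$. Products of positive-degree classes vanish there, so

$$\bar w_k(P_\rho)=w_k(P_\rho)=i_!\,\Xi^*a_{k-1},$$

where $i$ is the inclusion of a fibre. Since $\rho^*y=y$, the Wang sequence extends $y$ to a class $\tilde y$ on $P_\rho$. By (4), $\langle\bar w_k\smile\tilde y,[P_\rho]\rangle=1$.

**The embedding.** The manifold $P$ arises from $P_0$ by framed surgeries, including those that add the copies of $\mathbb S^t\times\mathbb S^t$. Their trace $Q$ has handles of index at most $t$. Attach its thickening to a ball along a bicollar of $P_0$:

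$$\Omega=\mathbb B^{p+2}\cup_{P_0\times[-1,1]}\big(Q\times[-1,1]\big).$$

The framing of $Q$ extends the hypersurface framing, so $\Omega$ is stably parallelizable. It is connected with nonempty boundary, hence parallelizable. By Hirsch (1961), it immerses in $\mathbb R^{p+2}$.

Now $\Omega$ is a handlebody with a spine of dimension at most $t$, and $2t<p+2$. General position makes the immersion injective on the spine, and hence on a neighbourhood of it. Shrinking $\Omega$ into that neighbourhood embeds it in $\mathbb R^{p+2}$. A collar of $P$ in $Q$, multiplied by $[-1,1]$, gives $P\times\mathbb B^2\subset\Omega$. ∎

### B.5. Summary

Given $\varepsilon$, choose $a\ge4$ with $5\cdot2^{-a}\le\varepsilon$. For large $j$, take $p,k,P,\rho$ from Lemmas 7 and 8.

If $n\ge(1+\varepsilon)2^j$, then $n\ge p+2$. So $P\times\mathbb B^{n-p}$ embeds in $\mathbb R^n$, and its boundary $\Gamma=P\times\mathbb S^{n-p-1}$ is a closed connected hypersurface. The shell system of $\rho\times\mathrm{id}$ has hybrifold

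$$M_{\mathcal H}=P_\rho\times\mathbb S^{n-p-1},$$

on which $\bar w_k\ne0$. Since $k\ge(1-\varepsilon)2^j$, Lemma 1 proves Theorem 1. ∎
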